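\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}

\newcommand{\bx}{{\pmb x}}
\newcommand{\bw}{{\pmb w}}
\newcommand{\bv}{{\pmb v}}
\newcommand{\bz}{{\pmb z}}
\newcommand{\bc}{{\pmb c}}
\newcommand{\bg}{{\pmb g}}
\newcommand{\be}{{\pmb e}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\re}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\out}{out}
\newcommand{\val}{\mathrm{val}}

\title{Beyond the Critical Batch Size:\\ The Parallel Time of Training Linear Models}
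\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the interpolation regime, mini-batch SGD speeds up linearly with the batch size until a critical size is reached. It then saturates at about $\kappa$ iterations, where $\kappa$ is the condition number. Momentum lowers this to $\sqrt\kappa$. The known reasons to stop there are oracle lower bounds, which do not apply to an algorithm that reads the training set. Indeed, the square loss can be minimized in polylogarithmic parallel time.

We show that for other standard losses, saturation is a property of the training problem itself. For linear models with the one-sided square loss under interpolation, for regularized logistic regression, and for the squared hinge support vector machine, we prove the following.
\begin{itemize}
\item Every Boolean circuit with $N$ gates and depth $T$ can be turned into a training set with condition number $T^2\polylog N$ whose solution reveals the value of the circuit.
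\item For no $\epsilon>0$ can polynomially many processors train in parallel time $\kappa^{1/2-\epsilon}$, up to polylogarithmic factors, unless every problem solvable in exponential time is solvable in quasi-polynomial space.
\end{itemize}
Thus, under a slight strengthening of $\mathsf{EXP}\ne\mathsf{PSPACE}$, accelerated gradient descent has the optimal exponent of $\kappa$ among all parallel algorithms.
\end{abstract}

\section{Introduction}

Supervised learning usually comes down to minimizing an empirical loss $\cL(\bw)=\frac1n\sum_{i=1}^n\ell_i(\bw)$. When many processors are available, the standard way to use them is to run stochastic gradient descent (SGD) with a larger mini-batch. The training time is then set by the number of steps that must be taken one after another.

Ma, Bassily and Belkin~\cite{MBB} analyzed this number in the interpolation regime, where one parameter vector minimizes every $\ell_i$. Let each $\ell_i$ be convex and $\beta$-smooth, and let $\cL$ be $\lambda$-smooth and $\alpha$-strongly convex. Their iteration bound falls in proportion to the batch size $m$ up to the critical size $m^*=\beta/\lambda+1$. Past that point it stays near $\kappa=\lambda/\alpha$. They proposed $m^*$ as the limit of effective mini-batch parallelization. With momentum, larger batches remain useful and the count drops to $\sqrt\kappa$~\cite{Nes,LB,WS}, where it saturates again.

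In this paper we ask whether some other use of the processors could remove the saturation. Oracle lower bounds~\cite{NY,Nem,BS,DG,BJLLS,WS} do not answer this question, because they rely on hiding the objective from the algorithm. A training set is not hidden, and this makes a real difference. Quadratics are the classical hard instances for the $\sqrt\kappa$ oracle bound, yet a quadratic given by its data can be minimized with $\polylog\kappa$ matrix squarings. Explicit data also help beyond quadratics. For separation with margin $\gamma$, the parallel time $\tilde O(1/\gamma)$ of Long and Servedio~\cite{LS} has been improved by methods that solve linear systems~\cite{CJJ,KOS}. One might therefore hope to beat $\sqrt\kappa$ for other losses too.

We show that this hope fails for three basic problems: fitting a linear model with the one-sided square loss in the interpolation regime, regularized logistic regression, and the squared hinge support vector machine (SVM). For each of them the following holds.
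\begin{enumerate}
\item (Universality) Training with condition number $T^2\polylog N$ can simulate any circuit with $N$ gates and depth $T$. There is no restriction on the width of the circuit.
\item (Saturation for all algorithms) An algorithm with polynomially many processors and parallel time $\kappa^{1/2-\epsilon}$, up to polylogarithmic factors, would give a polynomial speedup for all circuits. Applied repeatedly to itself, it would place $\mathsf{EXP}$ in quasi-polynomial space.
\end{enumerate}
Some complexity hypothesis is unavoidable here, since an unconditional lower bound would prove $\mathsf P\ne\mathsf{NC}$. Our hypothesis contains no fine-grained exponent, but it yields the exact exponent $1/2$. To our knowledge, this is the first lower bound for explicitly given training data that matches the parallel time of accelerated gradient descent.

Linear programming has long been known to be $\mathsf P$-hard~\cite{DLR}. In the classical reductions an error can double at every gate, so the condition number can be exponential in $T$. The closest work to ours is that of Kalai, Raz and Rothblum~\cite{KRR} on no-signaling proofs, and its use by Kalai, Raz and Regev~\cite{KRRe} to prove hardness of approximating linear programs. We take from~\cite{KRR} the idea of passing correctness from layer to layer through a few random entries of an encoded computation. The encoding is the sum-check arithmetization of~\cite{LFKN,GKR}, and our variables are those of a Sherali--Adams relaxation~\cite{SA}. These tools give qualitative hardness, but they were not designed to control a Euclidean condition number. Our technical contribution is a system of inequalities, with an analysis, in which the square root of that number is \emph{linear} in $T$ and \emph{polylogarithmic} in $N$. The first property gives the exponent $1/2$. The second allows the speedup to be iterated.

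Section~\ref{sec:prelim} defines the problems and the model of computation, and Section~\ref{sec:main} states the main result. Section~\ref{sec:encode} encodes circuits as interpolation problems. Section~\ref{sec:logistic} transfers the encoding to logistic regression and the SVM. Section~\ref{sec:collapse} derives the lower bound and discusses its scope.

\section{Preliminaries}\label{sec:prelim}

A training set consists of pairs $(\bx_i,y_i)\in\re^d\times\re$ for $1\le i\le n$. Let $\beta=\max_i\norm{\bx_i}^2$, and let $\lambda$ be an upper bound on the largest eigenvalue of $H=\frac1n\sum_i\bx_i\bx_i^T$. We write $s_+=\max(s,0)$ and $s_-=\max(-s,0)$. We study three training problems.
\begin{itemize}
\item \emph{One-sided interpolation.} The loss is
\[
\cL(\bw)=\frac1{2n}\sum_{i=1}^n\big(y_i-\ip{\bx_i}{\bw}\big)_+^2,
\]
and the data satisfy Assumption~\ref{as:interp} below.
\item \emph{Logistic regression} and the \emph{SVM.} The labels are $\pm1$, and the loss is
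\[
\cL(\bw)=\frac1n\sum_{i=1}^n\phi\big(y_i\ip{\bx_i}{\bw}\big)+\frac\alpha2\norm{\bw}^2,
\]
with $\phi(s)=\ln(1+e^{-s})$ and $\phi(s)=\frac12(1-s)_+^2$, respectively.
\end{itemize}

\begin{assumption}[Interpolation with quadratic growth]\label{as:interp}
The set $W^*=\{\bw:\cL(\bw)=0\}$ is nonempty, and $\cL(\bw)\ge\frac\alpha2\dist(\bw,W^*)^2$ for all $\bw$.
\end{assumption}

Every consistent system of inequalities satisfies this for some $\alpha>0$~\cite{Hof}. The constant plays the role that the least nonzero eigenvalue of $H$ plays for the square loss.

In each problem the input consists of the data and the numbers $\lambda,\alpha$, all given as rationals of at most $b$ bits. We are also given an integer $\kappa\ge\lambda/\alpha$, called the condition number. A \emph{solution} is a vector $\bw$, written in binary, with $\cL(\bw)\le\min\cL+2^{-b}$.

We use the standard circuit model of parallel computation.
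\begin{itemize}
\item A \emph{parallel algorithm} is a uniform family of Boolean circuits of fan-in two, with one circuit for each value of the size parameters. Its number of \emph{processors} is the size of the circuit, and its \emph{parallel time} is the depth. Uniform means that the type and the inputs of each gate can be computed from the parameters in space polylogarithmic in the size.
\item A training algorithm has \emph{exponent} $\theta$ if it finds a solution with $(ndb\kappa)^{O(1)}$ processors in parallel time $\kappa^\theta\,(b+\log(nd\kappa))^{O(1)}$.
\item An \emph{$(N,T)$-circuit} has at most $N$ gates and depth at most $T$, where $N\ge4$ and $1\le T\le N$. Each gate is a NAND gate or a constant, so the input is part of the circuit. In the description of the circuit, the value of each constant occupies one bit. The value of the output gate is denoted by $\val$.
\end{itemize}

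\section{Interpolation and Saturation: From SGD to All Algorithms}\label{sec:main}

We first note that the analysis of~\cite{MBB} covers one-sided interpolation, with quadratic growth in place of strong convexity. The short proof is in the appendix. For $m=1$ see also~\cite{LL}.

\begin{claim}\label{cl:sgd}
For one-sided interpolation, SGD with batch size $m$ and step size $\eta=\frac{m}{\beta+(m-1)\lambda}$ satisfies
$\E\dist(\bw_t,W^*)^2\le(1-\eta\alpha)^t\dist(\bw_0,W^*)^2$.
\end{claim}

So linear scaling and saturation appear here exactly as in~\cite{MBB}.

It is also known that all three problems have algorithms of exponent $1/2$. Nesterov's method halves the excess loss in $O(\sqrt\kappa)$ iterations, after which it is restarted~\cite{Nes,NNG}. Each iteration takes polylogarithmic parallel time, and the method tolerates rounding~\cite{DGN}. For the ordinary square loss the exponent is $0$, because $2^j$ steps of gradient descent form an affine map that is obtained by $j$ squarings.

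Our main result says that for the three problems above, $1/2$ cannot be improved.

\begin{theorem}[Saturation for all parallel algorithms]\label{thm:main}
Suppose that one-sided interpolation, logistic regression or the SVM has a parallel algorithm of exponent $\theta$, where $0\le\theta<1/2$. Then:
\begin{enumerate}
\item All $(N,T)$-circuits can be evaluated in parallel time $T^{2\theta}\polylog N$ with $N^{O(\log^2(T\log N))}$ processors.
\item On inputs of length $\ell$, every language in $\mathsf P$ has uniform circuits of depth $(\log\ell)^{O(\log\log\ell)}$, and every language in $\mathsf{EXP}$ can be decided in space $\ell^{O(\log\ell)}$.
\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{sec:collapse}. The table summarizes the picture for one-sided interpolation, omitting logarithmic factors.

\begin{center}
\begin{tabular}{|l|c|}
\hline
Method & Parallel time\\ \hline\hline
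Mini-batch SGD, $m\le m^*$ (Claim~\ref{cl:sgd}) & $\beta/(m\alpha)$\\ \hline
Mini-batch SGD, $m>m^*$, and gradient descent & $\kappa$\\ \hline
Accelerated gradient descent & $\kappa^{1/2}$\\ \hline
Any algorithm (conditional, Theorem~\ref{thm:main}) & not $\kappa^{1/2-\epsilon}$\\ \hline
\end{tabular}
\end{center}

\noindent\textbf{Remark.} The hypothesis is close to necessary. If $\mathsf P=\mathsf{NC}$, that is, if every language in $\mathsf P$ has uniform circuits of polynomial size and depth $(\log\ell)^{O(1)}$, then all three problems have exponent $0$.

\section{How Sequential is Interpolation: Encoding Depth $T$ with Condition Number $T^2$}\label{sec:encode}

The following theorem turns a circuit into an interpolation problem. It is unconditional. Parts (a) and (b) bound the condition number by $\Lambda^2T^2$. Parts (c) and (d) are used in Section~\ref{sec:logistic}.

\begin{theorem}[Encoding a circuit]\label{thm:encode}
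For all $N,T$ there are positive integers $n,d,Z,\Lambda$ with
\[
d,\,N,\,TZ\le n\le N^{O(\log^2(T\log N))},\qquad \Lambda\le\polylog N,
\]
such that the following holds. From an $(N,T)$-circuit one can compute data $(\bx_i,y_i)_{i\le n}$ in dimension $d$ and a linear function $\out:\re^d\to\re$, all with $O(\log n)$-bit entries. This takes $n^{O(1)}$ processors and parallel time $\polylog N$. There is a vector $\bw^*$ with $\ip{\bx_i}{\bw^*}\ge y_i$ for all $i$, and for all $\bw\in\re^d$ and $\tau\ge0$:
\begin{enumerate}
\item[(a)] $\sum_i\ip{\bx_i}{\bw}^2\le\Lambda\norm{\bw}^2$;
\item[(b)] $\norm{\bw-\bw^*}^2\le\Lambda T^2\sum_i(y_i-\ip{\bx_i}{\bw})_+^2$;
\item[(c)] $|\out(\bw)-\val|\le\Lambda\big(T\tau+Z^{-1}\sum_i(y_i-\ip{\bx_i}{\bw}-\tau)_+\big)$;
\item[(d)] $\norm{\bw^*}^2+\sum_i(\ip{\bx_i}{\bw^*}-y_i)^2\le\Lambda TZ$.
\end{enumerate}
\end{theorem}

We describe the data and then prove the theorem through three lemmas.

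\subsection{The training set}

We start by writing the computation as a sequence of low-degree polynomials. Put $h=\lceil\log_2(N+1)\rceil$, $M=3h$ and $L=(2h+1)T+h$. Let $q$ be the least prime with $q\ge4M$, so that $q\le8M$, and let $X=\F_q^M$. The next claim is a form of the standard arithmetization~\cite{LFKN,GKR}. It is proved in the appendix.

\begin{claim}\label{cl:table}
For every $(N,T)$-circuit there are polynomials $P_0,\dots,P_L:X\to\F_q$, of degree at most two in each variable, such that $P_L$ is the constant $\val$ and
\begin{equation}\label{eq:parents}
P_t(u)=f_{t,u}\big(P_{t-1}(\pi_{t,1}u),P_{t-1}(\pi_{t,2}u),P_{t-1}(\pi_{t,3}u)\big),\qquad 1\le t\le L.
\end{equation}
The maps $\pi_{t,j}$ are explicit permutations of $X$ that depend only on $N$ and $T$. Given the circuit, $P_0$ and the functions $f_{t,u}$ can be evaluated with $N^{O(1)}$ processors in parallel time $\polylog N$.
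\end{claim}

\paragraph{Statements.} A \emph{cell} of layer $t$ is a pair $(t,r)$ with $r\in X$. Its true value is $P_t(r)$. The three cells on the right of~(\ref{eq:parents}) are the \emph{parents} of $(t,u)$. A \emph{statement} is a finite sequence of pairs (cell, value in $\F_q$), with repetitions allowed. It is \emph{true} if all its values are true, and \emph{false} otherwise. We write $[r_1,\dots,r_j]_t$ for the true statement about the cells $(t,r_1),\dots,(t,r_j)$, and we denote concatenation by juxtaposition.

Let $e_l$ be the $l$-th unit vector of $X$. A statement is \emph{refuted} if it contains one of the following:
\begin{enumerate}
\item[(R1)] a false value for a cell of layer $0$;
\item[(R2)] values for a cell and its three parents that violate~(\ref{eq:parents});
\item[(R3)] values for cells $r,\ r+e_l,\ r+2e_l,\ r+\xi e_l$ of one layer that are not the values at $0,1,2,\xi$ of a polynomial of degree at most two.
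\end{enumerate}
A true statement is never refuted. Whether a statement is refuted can be checked without evaluating the circuit.

\paragraph{Windows.} Let $k=6\lceil\log_2(2L)\rceil$, so that
\[
\varepsilon\triangleq(5/6)^k\le\frac1{2L}.
\]
A \emph{seed} is a tuple $\omega=(u_1,\dots,u_k,z_1,\dots,z_k,\rho)\in X^{2k+1}$. Let $Z=|X|^{2k+1}$ be the number of seeds. Expectations are over a uniform seed.

Fix $1\le t\le L$ and a seed. For $s\le k$ and $j\le3$, define a path $r^0,\dots,r^M$ from the parent $\pi_{t,j}u_s$ to $\rho$: the point $r^l$ takes its first $l$ coordinates from $\rho$ and the others from $\pi_{t,j}u_s$. The \emph{window} $(t,\omega)$ is the following list of cells:
\begin{itemize}
\item the cells $u_1,\dots,u_k$ of layer $t$;
\item the cells $z_1,\dots,z_k$ of layer $t-1$;
\item for each of the $3k$ paths and each $1\le l\le M$, a \emph{block} of four cells of layer $t-1$, namely $r^{l-1},\ r^{l-1}+e_l,\ r^{l-1}+2e_l,\ r^l$.
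\end{itemize}
The list has $K=2k+12kM$ positions, which we call \emph{slots}. Note that $q\le K=O(\log^2N)$. For a uniform seed, the cell in any given slot is uniform in its layer.

A \emph{shape} is a set of slots of the form
\[
\{1,\dots,s\}\cup\{k+1,\dots,k+i\}\cup V,\qquad 0\le s,i\le k,\quad |V|\le4.
\]
There are only $K^{O(1)}$ shapes. Assigning values to the slots of a shape in a window, and reading them in increasing order of slots, produces a statement.

\paragraph{Constraints.} We introduce one real variable $p(C)$ for each statement $C$ produced in this way. Equal statements share a variable, even if they come from different windows or shapes. One can think of $p(C)$ as the probability that $C$ holds. Each window contributes its own copy of the following constraints, with $C$ ranging over all assignments to all shapes.
\begin{enumerate}
\item[(C1)] $p(\emptyset)=1$.
\item[(C2)] $p(C)=\sum_{a\in\F_q}p(C^{i\to a})$, whenever $C$ has shape $U$, $i\notin U$, and $U\cup\{i\}$ is a shape. Here $C^{i\to a}$ extends $C$ by the value $a$ in slot $i$.
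\item[(C3)] $p(C)\ge0$.
\item[(C4)] $p(C)\le0$ if $C$ is refuted. Otherwise we include the trivial constraint $0\ge0$.
\end{enumerate}
Each equation is written as two opposite inequalities. All constraints hold for the vector $p^*$ that equals $1$ on true statements and $0$ on false ones.

Finally we rescale. Let $N_C$ be the number of pairs (window, shape) that produce $C$. Let $\sigma_C$ be the power of two with $\sigma_C^2\le N_C<4\sigma_C^2$, and put $w_C=\sigma_Cp(C)$. In these variables each constraint reads $\ip{\bx_i}{\bw}\ge y_i$. The pairs $(\bx_i,y_i)$ form the training set, and $\bw^*$ is the vector corresponding to $p^*$. We define $\out(\bw)$ as the average of $p\big((L,r),1\big)$ over $r\in X$.

\subsection{Propagation of errors between layers}

Fix an arbitrary real vector $p$. Let $\nu_t=\nu_t(\omega)\ge0$ be the largest violation of a constraint of the window $(t,\omega)$. Let $\Phi_t=\Phi_t(\omega)$ be the sum of the squared violations in that window. Put
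\[
\cV=\sum_{t=1}^L\E\nu_t,\qquad \Phi=\sum_{t=1}^L\E\Phi_t=\frac1Z\sum_{i=1}^n(y_i-\ip{\bx_i}{\bw})_+^2 .
\]
Since $\nu_t^2\le\Phi_t$, the Cauchy--Schwarz inequality gives $\cV^2\le L\Phi$.

In the rest of this section $\Gamma$ denotes a factor $K^{O(1)}$. It may change from line to line, but it never depends on $t$, $\omega$ or $p$. We write $\nu$ for $\nu_t$ when $t$ is clear.

Two consequences of (C1)--(C3) will be used repeatedly. First, $p(C^{i\to a})\le p(C)+q\nu$. Hence
\begin{equation}\label{eq:mono}
p(C')\le p(C)+\Gamma\nu
\end{equation}
whenever $C'$ is obtained from $C$ by filling slots one at a time, passing only through shapes. Second, define the error of a cell by $\delta_t(r)=1-p([r]_t)$. For every cell $(t',r)$ of the window and every false value $a$ for it,
\begin{equation}\label{eq:single}
-\nu\le p\big((t',r),a\big)\le\delta_{t'}(r)+\Gamma\nu .
\end{equation}

The first lemma says that a false value in layer $t$ is accompanied, with constant probability, by a false value at a fresh random cell of layer $t-1$.

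\begin{lemma}\label{lem:detect}
Fix $t\ge1$, the points $u_1,\dots,u_k$, and the points $z_1,\dots,z_i$ for some $0\le i<k$. Let $\E'$ be the expectation over the rest of the seed. Let $G$ be a statement of shape $\{1,\dots,s\}\cup\{k+1,\dots,k+i\}$, with $s\ge1$, whose value in slot $s$ is false. Then
\[
\E'\,p\big(G\,[z_{i+1}]_{t-1}\big)\le\tfrac56\,p(G)+\Gamma\,\E'\nu .
\]
\end{lemma}

\begin{proof}
For $r\in X$ put
\[
g(r)=\sum_{a\ne P_{t-1}(r)}p\big(G\,((t-1,r),a)\big).
\]
Since equal statements share a variable, $g(r)$ does not depend on which later slot holds $r$.

Consider any set of at most four slots from the blocks, and the numbers $p(Gv)$, where $v$ ranges over the assignments to these slots. There are at most $q^4$ of them. Each is at least $-\nu$, and it is at most $\nu$ if $Gv$ is refuted. By (C2), summing over the values in some of the slots gives the variable of the shorter statement, up to an error $\Gamma\nu$.

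Apply this first to the slots holding the three parents of $(t,u_s)$. Giving them their true values produces a statement refuted by (R2). Every other assignment is false at some parent. Therefore
\begin{equation}\label{eq:union}
p(G)\le\sum_{j=1}^3g(\pi_{t,j}u_s)+\Gamma\nu .
\end{equation}

Next fix $j$, and consider block $l$ of the path from $\pi_{t,j}u_s$ to $\rho$. Let $v$ range over the assignments to its first three slots, and let $v^*$ be the true one. The first of these slots holds $r^{l-1}$, so
\[
g(r^{l-1})\le\sum_{v\ne v^*}p(Gv)_++\Gamma\nu .
\]
The fourth slot holds $r^l$, which lies on the same line. By (R3), every value in that slot is refuted except possibly the one interpolated from $v$. Hence
\[
g(r^l)\ge\sum_{v\ne v^*}p(Gv)_+\cdot\mathbf 1\{v\text{ interpolates to a false value at }r^l\}-\Gamma\nu .
\]
The first three cells of the block do not depend on the coordinate $\rho_l$, and neither do the numbers $p(Gv)$. Two distinct polynomials of degree at most two agree in at most two points. So each indicator equals $1$ for at least $q-2$ of the $q$ values of $\rho_l$. This gives
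\[
\E'g(r^l)\ge(1-2/q)\,\E'g(r^{l-1})-\Gamma\,\E'\nu .
\]
Iterate over $l=1,\dots,M$. Since $(1-2/q)^M\ge\frac12$ and $g(r^0)\ge-q\nu$, we obtain
\[
\E'g(\rho)\ge\tfrac12\,g(\pi_{t,j}u_s)-\Gamma\,\E'\nu .
\]
Together with~(\ref{eq:union}), this yields $\E'g(\rho)\ge\frac16p(G)-\Gamma\,\E'\nu$.

Finally, $z_{i+1}$ and $\rho$ are both uniform, so $\E'g(z_{i+1})=\E'g(\rho)$. The lemma follows from (C2), which gives $p(G\,[z_{i+1}]_{t-1})\le p(G)-g(z_{i+1})+\nu$.
\end{proof}

The second lemma shows that violations in different layers only add up. They are not amplified as they pass through the circuit. Write $u=(u_1,\dots,u_k)$ and $z=(z_1,\dots,z_k)$.

\begin{lemma}\label{lem:prop}
For every seed and every $1\le t\le L$,
\[
|\delta_t(u_1)|\le\Gamma\big(\cV+\E[\nu_t\mid u]\big),\qquad |\delta_0(z_1)|\le\Gamma\nu_1 .
\]
\end{lemma}

\begin{proof}
Put $D_t(u)=1-p([u]_t)$ and $\bar D_t=\E D_t(u)$ for $0\le t\le L$. Fix $t\ge1$ and $u$. Let $\mathcal F$ be the set of statements of shape $\{1,\dots,s\}$, for some $s\le k$, whose only false value is the last one. There are $k(q-1)$ of them. Telescoping (C2) over the slots $1,\dots,k$ gives
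\begin{equation}\label{eq:tel1}
\Big|\sum_{F\in\mathcal F}p(F)-D_t(u)\Big|\le\Gamma\nu .
\end{equation}
The same telescoping with $[z]_{t-1}$ appended, followed by~(\ref{eq:mono}), gives
\begin{equation}\label{eq:tel2}
\sum_{F\in\mathcal F}p(F\,[z]_{t-1})\ge p([z]_{t-1})-p([u]_t[z]_{t-1})-k\nu\ge D_t(u)-D_{t-1}(z)-\Gamma\nu .
\end{equation}
For each $F\in\mathcal F$, apply Lemma~\ref{lem:detect} to $G=F\,[z_1,\dots,z_i]_{t-1}$ for $i=0,\dots,k-1$. This yields
\[
\E\big[p(F\,[z]_{t-1})\mid u\big]\le\varepsilon\,p(F)+\Gamma\,\E[\nu_t\mid u].
\]
Summing over $F$ and using~(\ref{eq:tel1}) and~(\ref{eq:tel2}), we get the key inequality
\begin{equation}\label{eq:key}
(1-\varepsilon)\,D_t(u)\le\bar D_{t-1}+\Gamma\,\E[\nu_t\mid u].
\end{equation}

In layer $0$ every false statement is refuted by (R1). Telescoping over the slots $k+1,\dots,2k$ of a window of layer $1$ therefore gives $|\delta_0(z_1)|\le\Gamma\nu_1$ and $|D_0(z)|\le\Gamma\nu_1$.

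Now average~(\ref{eq:key}) over $u$ and iterate over $t$. Since $(1-\varepsilon)^{-L}\le2$, we get $\bar D_t\le\Gamma\cV$ for all $t$. Substituting this back into~(\ref{eq:key}) gives $D_t(u)\le\Gamma(\cV+\E[\nu_t\mid u])$. By~(\ref{eq:mono}) and (C1),
\[
-\Gamma\nu_t\le\delta_t(u_1)\le D_t(u)+\Gamma\nu_t .
\]
Taking the expectation given $u$ finishes the proof.
\end{proof}

\subsection{From errors in cells to the Euclidean distance}

A window contains at least $q^{2k}$ assignments, which is more than $T$. We therefore cannot afford to bound the errors of their variables one at a time. The next lemma bounds them together, with no dependence on their number.

\begin{lemma}\label{lem:local}
Fix a window $(t,\omega)$, and let $\delta^{(i)}$ be the error of the cell in slot $i$. Then
\[
\sum_{U}\ \sum_{C\text{ of shape }U}\big(p(C)-p^*(C)\big)^2\le\Gamma\Big(\Phi_t+\sum_{i=1}^K(\delta^{(i)})^2\Big),
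\]
where $U$ ranges over the shapes.
\end{lemma}

\begin{proof}
Put $\Delta=\sqrt{\Phi_t}+\max_i|\delta^{(i)}|$. As there are $K^{O(1)}$ shapes, it suffices to treat one. List its slots in this order: the interval starting at $1$, the interval starting at $k+1$, and then the remaining slots. Every initial segment of the list is a shape, and it stays a shape when one later slot of the list is added.

For an initial segment $U$, let $C_U$ be the true statement of shape $U$, and put
\[
E(U)=\Big(\sum_{C\text{ false of shape }U}p(C)_+^2\Big)^{1/2}.
\]
We have $E(\emptyset)=0$ and $|p(C_\emptyset)-1|\le\nu$. Let $U'=U\cup\{i\}$ be the next segment.

Let $a$ be a false value for slot $i$. The statement $C_U^{i\to a}$ can be reached through shapes from the statement that fills only slot $i$. By~(\ref{eq:mono}), (\ref{eq:single}) and (C3),
\begin{equation}\label{eq:branch}
|p(C_U^{i\to a})|\le\Gamma\Delta .
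\end{equation}
Then (C2) gives $|p(C_{U'})-p(C_U)|\le\Gamma\Delta$.

Now let $C$ be a false statement of shape $U$, and let $R(C)$ be the absolute residual of (C2) for $C$ and $i$. Then
\[
\Big(\sum_ap(C^{i\to a})_+^2\Big)^{1/2}\le\sum_ap(C^{i\to a})_+\le p(C)_++R(C)+\sum_ap(C^{i\to a})_- .
\]
Take Euclidean norms over all such $C$. The three terms on the right have norms at most $E(U)$, $\sqrt{\Phi_t}$ and $\sqrt{q\Phi_t}$. The other false statements of shape $U'$ are covered by~(\ref{eq:branch}). Hence $E(U')\le E(U)+\Gamma\Delta$.

After at most $K$ steps we reach the full shape $U$, with $E(U)\le\Gamma\Delta$ and $|p(C_U)-1|\le\Gamma\Delta$. By (C3), the negative parts of the variables of this shape have Euclidean norm at most $\sqrt{\Phi_t}$. These three bounds prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:encode}]
There are $LZ$ windows, each with at most $\Gamma q^{2k+4}$ constraints. So $n\ge LZ$ and
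\[
\log n=O(kM\log q)=O\big(\log N\cdot\log^2(T\log N)\big).
\]
We have $N\le Z$, and $d\le n$ because every variable has a constraint (C3). The windows, the scales $\sigma_C$ and the function $\out$ depend only on $N$ and $T$. They can be computed by enumeration in space $\polylog N$, and so they can be built into the algorithm. The circuit affects only (C4). By Claim~\ref{cl:table}, all refutation tests can be run together in parallel time $\polylog N$.

We now verify the four bounds, with $L$ in place of $T$ and $\Gamma$ in place of $\Lambda$. This suffices because $L=O(T\log N)$ and $K=O(\log^2N)$.

(a) Consider the constraint matrix of one window, with one column for each assignment to each shape. Its entries lie in $\{0,\pm1\}$. It has at most $q+1$ nonzero entries per row and at most $2K+4$ per column, so its squared operator norm is at most $(q+1)(2K+4)$. Summing over windows gives
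\[
\sum_i\ip{\bx_i}{\bw}^2\le\Gamma\sum_CN_C\,p(C)^2\le4\Gamma\norm{\bw}^2 .
\]

(b) Lemma~\ref{lem:prop}, Jensen's inequality and $\cV^2\le L\Phi$ give $\E\,\delta_t(r)^2\le\Gamma L\Phi$ for a uniform $r\in X$ and all $0\le t\le L$. Every slot holds a uniform cell of its layer. Summing Lemma~\ref{lem:local} over all $LZ$ windows therefore gives
\[
\norm{\bw-\bw^*}^2\le\sum_CN_C\big(p(C)-p^*(C)\big)^2\le\Gamma L^2Z\Phi=\Gamma L^2\sum_i(y_i-\ip{\bx_i}{\bw})_+^2 .
\]

(c) Lemma~\ref{lem:prop} gives $\E|\delta_L(u_1)|\le\Gamma\cV$. If $\val=1$, then $\out(\bw)=1-\E\delta_L(u_1)$. If $\val=0$, then $1$ is a false value throughout layer $L$, and~(\ref{eq:single}) applies. In both cases $|\out(\bw)-\val|\le\Gamma\cV$. The largest violation in a window is at most $\tau$ plus the sum of $(y_i-\ip{\bx_i}{\bw}-\tau)_+$ over the constraints of that window. Averaging over seeds and summing over $t$ proves (c).

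(d) Each pair (window, shape) produces exactly one true statement. Hence $\norm{\bw^*}^2\le\sum_CN_Cp^*(C)\le\Gamma LZ$. The only constraints that are not tight at $\bw^*$ are those of type (C3) for true statements. There are at most $\Gamma LZ$ of them, and each has slack $1$.
\end{proof}

\section{Logistic Regression and Support Vector Machines}\label{sec:logistic}

We now pass to the two regularized problems. Their objectives are strongly convex, and their data contain no real-valued targets.

\begin{theorem}[Encoding a circuit as a classification problem]\label{thm:logistic}
Let $\phi$ be the logistic or the squared hinge loss, and let $n$ be as in Theorem~\ref{thm:encode}. From an $(N,T)$-circuit one can compute an instance of the regularized problem for $\phi$ with
\[
\text{size }n^{O(1)},\qquad b=O(\log n),\qquad \kappa\le T^2\polylog N .
\]
From any solution of this instance one can compute $\val$. Both computations take $n^{O(1)}$ processors and parallel time $\polylog N$.
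\end{theorem}

\begin{proof}
Both losses are convex, nonnegative and nonincreasing. They satisfy $\phi(s)\ge-s$ for all $s$, and $\phi(s)\le e^{-s}$ for $s\ge1$. Both are analytic near $0$, and $(\phi'(0),\phi''(0))$ equals $(-\frac12,\frac14)$ or $(-1,1)$.

\emph{Step 1: an objective with extra quadratic terms.} Take the data of Theorem~\ref{thm:encode}, and set
\[
a=\lceil\log_2n\rceil,\qquad B=20\Lambda T(a+1),\qquad \mu=\frac1{10\Lambda^2TB}.
\]
For $\bz=(\bw,\bv)\in\re^d\times\re^n$, put $\xi_i=By_i-\ip{\bx_i}{\bw}$ and
\[
J(\bz)=\sum_{i=1}^n\Big[\phi(v_i)+\tfrac12(v_i-a+\xi_i)^2\Big]+\frac\mu2\Big(\norm{\bw}^2+\sum_{i=1}^n(v_i-a)^2\Big).
\]
Let $\bz_0$ be the point with $\bw=B\bw^*$ and $v_i=a-\xi_i\ge a$. Since $n\phi(a)\le1$, part (d) gives
\[
J(\bz_0)\le1+\frac\mu2B^2\Lambda TZ=1+\frac{BZ}{20\Lambda}.
\]
At an arbitrary $\bz$, the $i$-th bracket is nonnegative. It is also at least $\xi_i-a-\frac12$, because $\phi(s)\ge-s$ and $\frac12s^2\ge s-\frac12$. So $J(\bz)\ge\sum_i(\xi_i-a-1)_+$. Apply part (c) to $\bw/B$ with $\tau=(a+1)/B$. Whenever $J(\bz)\le J(\bz_0)+3$, we get
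\begin{equation}\label{eq:read}
\big|\out(\bw/B)-\val\big|\le\frac1{20}+\frac{\Lambda J(\bz)}{BZ}\le\frac1{20}+\frac1{20}+\frac{4\Lambda}{B}\le\frac15 .
\end{equation}

\emph{Step 2: replacing the extra terms by data.} Expanding the squares, we can write
\[
J(\bz)=\sum_i\phi(v_i)+\frac12\sum_i\ip{\bc_i}{\bz}^2+\ip{\bg}{\bz}+\frac\mu2\norm{\bz}^2+\text{const}.
\]
Here $\bc_i=(-\bx_i,\be_i)$, where $\be_i$ is the $i$-th unit vector of $\re^n$, and $\bg$ is an explicit vector of norm $n^{O(1)}$. Let $\zeta\le\frac12$ be a power of two, to be chosen below. Form a training set with all labels $+1$ and the following feature vectors:
\begin{itemize}
\item one copy of $(0,\be_i)$, for each $i$;
\item $1/(2\phi''(0)\zeta^2)$ copies of each of $\zeta\bc_i$ and $-\zeta\bc_i$, for each $i$;
\item $1/(|\phi'(0)|\zeta)$ copies of $-\zeta\bg$.
\end{itemize}
Let $\tilde J(\bz)$ be the sum of the losses of these points, plus $\frac\mu2\norm{\bz}^2$, plus the constant that makes $\tilde J(0)=J(0)$.

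The function $\tilde J$ is $\mu$-strongly convex, and $\nabla\tilde J(0)=\nabla J(0)$. So every $\bz$ with $\tilde J(\bz)\le\min\tilde J+1$ satisfies $\frac\mu2\norm{\bz}^2\le\norm{\nabla J(0)}\norm{\bz}+1$. All such points, and also $\bz_0$, lie in a ball of radius $n^{O(1)}$ that does not depend on $\zeta$. On this ball, for $\zeta$ below a suitable inverse polynomial in $n$, Taylor expansion of $\phi$ at $0$ gives
\[
|\tilde J(\bz)-J(\bz)|=O\Big(\zeta\sum_i|\ip{\bc_i}{\bz}|^3+\zeta\ip{\bg}{\bz}^2\Big).
\]
Choose $\zeta=n^{-O(1)}$ so that this error is at most $1$ and $\zeta\norm{\bg}^2\le1$. Then $\tilde J(\bz)\le\min\tilde J+1$ implies $J(\bz)\le J(\bz_0)+3$, and~(\ref{eq:read}) determines $\val$.

\emph{Step 3: the condition number.} Let $n'=n^{O(1)}$ be the number of new data points. Up to an additive constant, $\tilde J/n'$ is the regularized loss with $\alpha=\mu/n'$. The required accuracy is $1/n'$, so $b=O(\log n)$ suffices. By part (a), the squared inner products of $\bz$ with the new feature vectors sum to at most
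\[
\norm{\bv}^2+4\sum_i\ip{\bc_i}{\bz}^2+2\zeta\ip{\bg}{\bz}^2=O(\Lambda)\norm{\bz}^2 .
\]
Thus we may take $\lambda=O(\Lambda)/n'$, and $\kappa=O(\Lambda/\mu)=O(\Lambda^4T^2\log n)\le T^2\polylog N$.
\end{proof}

\section{From a Small Speedup to a Large One}\label{sec:collapse}

A faster training algorithm gives a faster way to evaluate circuits. That evaluator is itself a circuit, so the speedup can be applied again. The evaluator is much wider than the circuit it evaluates, which is why the condition number had to depend only polylogarithmically on $N$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Item 1.} Suppose first that the algorithm solves one-sided interpolation. Given an $(N,T)$-circuit, build the data of Theorem~\ref{thm:encode}. By (a) and (b), they form a valid instance with
\[
W^*=\{\bw^*\},\qquad\lambda=\frac\Lambda n,\qquad\alpha=\frac1{\Lambda T^2n},\qquad\kappa=\Lambda^2T^2 .
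\]
By (c) with $\tau=0$, we have $|\out(\bw)-\val|\le\Lambda n\sqrt{2\cL(\bw)}$. For a suitable $b=O(\log n)$, any solution therefore determines $\val$. For the other two problems, use Theorem~\ref{thm:logistic} instead. In all cases the evaluation takes $n^{O(1)}$ processors and parallel time $T^{2\theta}\polylog N$.

\emph{Item 2.} Put $\vartheta=\max(2\theta,\frac12)<1$. By item 1 there is a constant $c$ with the following property. The evaluator for $(2^s,T)$-circuits, written with NAND gates and with its input fixed, is a $(2^{s'},T')$-circuit, where
\begin{equation}\label{eq:rec}
s'=\big\lceil c\,s\log^2(Ts)\big\rceil,\qquad T'=\big\lceil T^\vartheta s^c\big\rceil .
\end{equation}
Logarithms here are to base two.

Take a language in $\mathsf P$ or $\mathsf{EXP}$, and an input of length $\ell$. The usual simulation of a Turing machine by a circuit gives a $(2^{s_0},T_0)$-circuit $\mathcal C_0$ with $T_0=2^{s_0}$ whose value is the answer. We can take $s_0=\Theta(\log\ell)$ for $\mathsf P$ and $s_0=\ell^{\Theta(1)}$ for $\mathsf{EXP}$. Let $\mathcal C_{i+1}$ be the evaluator for $(2^{s_i},T_i)$-circuits, with the description of $\mathcal C_i$ as its input. Its parameters $(s_{i+1},T_{i+1})$ are given by~(\ref{eq:rec}). All these circuits have the same value.

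Stop after $r=\lceil\log s_0/\log(1/\vartheta)\rceil$ rounds. For large $s_0$ and $i\le r$, we claim that $s_i\le s_0^{3i+1}$ and $T_i\le2^{s_0}$. These bounds hold for $i=0$. If they hold for $i$, then $\log s_i=O(\log^2s_0)$, and so
\[
s_{i+1}\le c\,s_i(2s_0)^2+1\le s_i\,s_0^3,\qquad \log T_{i+1}\le\vartheta\log T_i+O(\log^2s_0)\le s_0 .
\]
This proves the claim. Unrolling the second inequality gives $\log T_r\le\vartheta^rs_0+O(\log^2s_0)=O(\log^2s_0)$. Hence both $T_r$ and $s_r$ are at most $s_0^{O(\log s_0)}$.

By uniformity, each bit of the description of $\mathcal C_{i+1}$ is either computable from the parameters in space $s_{i+1}^{O(1)}$, or is a copy of a bit of the description of $\mathcal C_i$, at a position computable in that space. Following these copies back to $\mathcal C_0$, we can compute the description of $\mathcal C_r$ in space $s_r^{O(1)}$. The original input enters only as the values of some constants.

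So the circuits $\mathcal C_r$ form a uniform family of depth $s_0^{O(\log s_0)}$ for the language. This proves the statement about $\mathsf P$. Depth-first evaluation of $\mathcal C_r$ uses space $T_r\,s_r^{O(1)}=s_0^{O(\log s_0)}$, which proves the statement about $\mathsf{EXP}$.
\end{proof}

\paragraph{Remark: randomized algorithms.} Suppose the training algorithm is randomized and succeeds with probability $2/3$. An $(N,T)$-circuit has a description of $O(N\log N)$ bits. For the majority of $O(N\log N)$ independent evaluations, a union bound therefore gives one setting of the random bits that is correct for all such circuits. Fixing it preserves~(\ref{eq:rec}), with a larger $c$. The same iteration then gives every language in $\mathsf P$ circuits of depth $(\log\ell)^{O(\log\log\ell)}$, now possibly non-uniform.

\paragraph{Remark: scope of the lower bound.} Theorem~\ref{thm:main} is a worst-case statement about algorithms whose parallel time depends polylogarithmically on $n$ and $d$, as that of gradient methods does. The hard training sets have size superpolynomial in $\kappa$. So the theorem does not exclude bounds that contain powers of $n$, $d$ or $\beta/\lambda$, such as those of interior point methods. Our interpolating instances have a unique minimizer and quadratic growth, but we do not claim that they are strongly convex. The instances of Theorem~\ref{thm:logistic} are strongly convex, but they are not in the interpolation regime.

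\paragraph{Relation to the critical batch size.} The saturation found in~\cite{MBB} looks the same for the square loss and for its one-sided version, as Claim~\ref{cl:sgd} shows. Its cause is different in the two cases. For the square loss it is a limitation of gradient methods, and matrix multiplication removes it. For the one-sided loss, momentum reduces $\kappa$ to $\sqrt\kappa$, and any further polynomial gain would speed up every computation.

\appendix

\section{Proof of Claim~\ref{cl:sgd}}

We follow the proof of Theorem~1 in~\cite{MBB}. Let $\bw^*$ be the point of $W^*$ nearest to the current iterate $\bw$. Since $\ip{\bx_i}{\bw^*}\ge y_i$ for all $i$,
\[
\ip{\nabla\cL(\bw)}{\bw-\bw^*}=\frac1n\sum_i(y_i-\ip{\bx_i}{\bw})_+\ip{\bx_i}{\bw^*-\bw}\ge2\cL(\bw)\ge\cL(\bw)+\frac\alpha2\norm{\bw-\bw^*}^2 .
\]
Let $\bg$ be the average of $m$ gradients sampled uniformly with replacement. We have $\norm{\nabla\ell_i}^2\le2\beta\ell_i$ and $\norm{\nabla\cL}^2\le2\lambda\cL$. Hence
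\[
\E\norm{\bg}^2\le\frac{2\beta+2(m-1)\lambda}{m}\,\cL(\bw)=\frac2\eta\,\cL(\bw).
\]
Expanding $\E\norm{\bw-\eta\bg-\bw^*}^2$ and using the two displays bounds it by $(1-\eta\alpha)\norm{\bw-\bw^*}^2$. The claim follows by induction. \qed

\section{Proof of Claim~\ref{cl:table}}

Index the gates by $\{0,1\}^h$. Reserve one address for the constant $1$, and let unused addresses hold the constant $0$. Let $c_0(g)$ be the value of $g$ if $g$ is a constant, and $0$ otherwise. Obtain $c_{j+1}$ from $c_j$ by updating all gates at once: constants keep their values, and a NAND gate with inputs $a,a'$ takes the value $1-c_j(a)c_j(a')$. After $T$ updates the output gate holds $\val$. Using the reserved constant, the update can be written as
\[
c_{j+1}(g)=\sum_{a,a'\in\{0,1\}^h}W(g,a,a')\,c_j(a)\,c_j(a'),
\]
where the coefficients $W(g,a,a')\in\{0,\pm1\}$ are read directly from the circuit.

Let a hat denote the multilinear extension over $\F_q$. Write points of $X$ as $u=(g,a,a')$, with three groups of $h$ coordinates. Start with $P_0(u)=\hat c_0(g)$. Whenever $P_{t-1}(u)=\hat c_j(g)$ has been reached with $j<T$, take the \emph{product step}
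\[
P_t(g,a,a')=\hat W(g,a,a')\,P_{t-1}(a,a',g)\,P_{t-1}(a',g,a)=\hat W(g,a,a')\,\hat c_j(a)\,\hat c_j(a').
\]
Then take $2h$ \emph{line steps}, one for each coordinate $l$ of $(a,a')$. Such a step replaces the current polynomial $P$ by $P|_{u_l=0}+P|_{u_l=1}$. The result of these steps is multilinear in $g$ and agrees with $c_{j+1}$ on $\{0,1\}^h$, so it equals $\hat c_{j+1}(g)$. After reaching $\hat c_T$, take $h$ further line steps, each substituting one bit of the output address for the corresponding coordinate of $g$. This produces the constant $\val$ after $L$ steps in all. Every polynomial along the way has degree at most two in each variable.

For a product step, take as parents $u$ and its two cyclic shifts by groups of coordinates. For a line step in direction $l$, take $u$, $u+e_l$ and $u+2e_l$. The values at these three points determine $P_{t-1}$ on the whole line, and hence determine $P_t(u)$. In both cases the parent maps are permutations of $X$. Evaluating $P_0$ or $f_{t,u}$ needs only interpolation through three points, or one value of $\hat c_0$ or $\hat W$. Each such value is a sum of at most $2^{3h}$ explicit products, which can be computed with $N^{O(1)}$ processors in parallel time $\polylog N$. \qed

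\end{document}
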